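# Constant or Polynomial: A Capacity Dichotomy for Combinations of Subgraph Patterns in Directed Multigraph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) with reverse message passing, port numbering and ego IDs can detect any directed subgraph pattern if their states may grow without bound. We determine which *combinations* of patterns they can compute with small states. A rule is a Boolean combination of connected, not necessarily induced patterns that are rooted at the ego node and have at most $k$ edges. Our networks have arbitrary update functions and associative aggregation, see edge multiplicities, and must be correct on all graphs with at most $n$ nodes under every port numbering.

We prove that every rule falls into one of two classes. Either constant depth and $O(\log n)$-bit states suffice, or depth times state size must be $\Omega(n^{1/(k+1)})$, even with unique node IDs and randomness. It is decidable which case holds. For each $k$, one set of message-passing layers serves all rules of the first class. That class is strictly larger than the Boolean closure of the patterns that are tractable on their own.

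## 1 Introduction

GNNs are widely used to screen transaction networks, where money laundering leaves traces such as cycles, fans and scatter-gather structures. Egressy et al. (2024) equipped message passing with reverse messages, port numbers and an ego ID. They proved that the resulting Multi-GNN can assign unique node IDs, and can therefore detect any directed pattern.

This guarantee leaves two issues open. Firstly, it places no bound on the size of a node's state, which may have to hold an entire neighborhood. Its authors close by asking how the complexity of a detection problem relates to what a GNN achieves. Secondly, they observe that single patterns are common in innocent activity, so the real target is a combination of patterns.

Combinations cannot be analyzed one pattern at a time. Deciding whether a payee of the ego lies on a directed 4-cycle avoiding the ego requires polynomially large networks. Deciding whether this happens *or* a chain of 100 payments leaves the ego does not (Appendix A). The same branching that hides a cycle creates a long chain. In a general rule, such interactions can involve many patterns and their negations. It is not even evident that intermediate costs, such as $\log^2 n$ or $2^{\sqrt{\log n}}$, cannot occur.

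This paper classifies all rules over connected, rooted, non-induced patterns, in the worst-case model of Section 3.

**Our contributions.** (1) We prove that every rule is either computable with constant depth and logarithmic states, or needs polynomial capacity. (2) We characterize the two cases by a finite combinatorial condition, so the classification is decidable. (3) We construct one Multi-GNN per pattern size from which every tractable rule can be read out. (4) For disjunctions of patterns, we give a test on the patterns themselves. This covers the task defined by Egressy et al., which asks whether a node occupies any position in a pattern.

## 2 Related Work

Port numbers for GNNs are due to Sato et al. (2019) and ego IDs to You et al. (2021). Egressy et al. (2024) combined them, and we use their ID assignment. Ganesan (2026) studies which of these adaptations particular tasks need. Bilgi and Atasu (2026) aggregate parallel edges before aggregating neighbors. Soeteman et al. (2026) study the invariant queries that GNNs express with IDs. With real-valued states and arbitrary functions, sum aggregation gives all strongly local queries, so some bound on the states is needed to tell rules apart.

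Loukas (2020) derived depth-width lower bounds for specific problems from distributed computing. In that field, representative families give constant-round detection of trees and of cycles through a given node (Even et al. 2017; Korhonen and Rybicki 2017). Nerem et al. (2026) detect trees with randomly colored GNNs. Our network builds on the idea of forwarding a few representatives.

Drucker et al. (2014) proved lower bounds by placing set disjointness on the edges of an extremal graph. Our final reduction follows that method. Shih et al. (2026) give dichotomies for single patterns in the streaming model. We know of no earlier classification of disjunctions or Boolean combinations of patterns for message passing.

Our main work is to show that a disjointness reduction exists whenever forwarding representatives fails. Tree-like covers are a standard tool in modal and guarded logic, and we use the finite acyclic groups that Otto (2012) built for that setting. One step is in the spirit of the delta-system method (Füredi 1983).

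## 3 Background

### 3.1 Graphs, Patterns and Rules

Inputs are finite loopless directed multigraphs with a root $r$, the ego. Nodes and edges may carry types from a fixed finite set. Fix $k\ge1$.

A *pattern* is a weakly connected rooted multigraph with at most $k$ edges. It *occurs* in $G$ if it is isomorphic to a subgraph of $G$, with roots and types preserved. The *profile* $\tau(G)$ is the set of patterns that occur in $G$. A *rule* $\Phi$ is a Boolean function of the profile.

We bundle all edges between two nodes into one *link*. Its type records the number of edges of each type in each direction, capped at $k$. This preserves the profile. From now on, graphs consist of nodes and links, and embeddings are injective maps that preserve the root, links and types.

### 3.2 Message Passing Neural Networks

A network has $L$ layers, and its states and messages have $b$ bits. Its *capacity* is $Lb$.

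Initially, a node knows its type and whether it is the ego. A link knows its type and its port numbers at both ends. As in Egressy et al., each node numbers its in-neighbors and its out-neighbors consecutively, in an arbitrary order.

In each layer, a link updates its state using the states of its ends and sends a message to each end. A node combines its messages by an associative and commutative operation on $b$-bit strings, and updates its state. This covers sums, minima, maxima and, through sums and counts, means. All other functions are arbitrary. The output is read at the ego.

A network *computes* $\Phi$ at size $n$ if it outputs $\Phi(\tau(G))$ for every $G$ with at most $n$ nodes and every port numbering.

Link types are our one addition to the Multi-GNN input. They can be computed together with the port numbers, and resemble the collapsed multigraph of Egressy et al. Only the upper bound needs them.

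## 4 Methods

We first describe what message passing can fail to see. We then give a network that sees everything else, and finally turn each failure into a lower bound. All proofs are in Appendix B.

### 4.1 Frames and Tree Covers

A node with a small state can remember only a few other nodes. A *frame* records this. It is a rooted graph $H$ with a set $C(x)\subseteq V(H)$ for each node $x$, such that
$$x,r\in C(x),\qquad y\in C(x)\ \Rightarrow\ C(y)\subseteq C(x).$$
A nonempty node set is *closed* if it contains $C(x)$ whenever it contains $x$. Unions and intersections of closed sets are closed.

The *basic tile* of a node $x$ is $C(x)$, with no links. The basic tile of a link $xy$ is $C(x)\cup C(y)$, with that one link. We write $R_H$ for the basic tile of the root.

A *cover* of $H$ is a finite frame $X$ with a root-preserving labeling $\pi:V(X)\to V(H)$ that maps the basic tile of each node or link isomorphically onto the basic tile of its image. A *subcover* is a subgraph whose node set is closed. Embeddings of covers also preserve the labels and the sets $C(\cdot)$.

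Two covers that contain copies of the same closed subset of $H$ can be *glued* along these copies. We identify equally labeled nodes and merge links with the same ends. The result is a cover. Gluing along $C(r)$ is written $X\sqcup Y$.

An *assembly* is a cover glued together along a finite tree. Each vertex of the tree carries a *tile*, which is a copy of a subcover of $H$. Each edge carries a *joint*, the closed set along which its two tiles are glued. A node that appears on both sides of a tree edge lies in its joint.

A *tree cover* is an assembly of basic tiles whose joints all have the form $C(x)$. For example, if $C(x)=\{x,r\}$ for all $x$, then deleting the root from a tree cover leaves a forest. Larger sets $C(x)$ allow some cycles to survive.

**Proposition 4.1.** *For each $x\in V(H)$ one can compute a tree cover $U_x$, with a distinguished node labeled $x$, such that the following holds. For a cover $X$, let $X^+$ be obtained by gluing a fresh copy of $U_{\pi(v)}$ along $C(v)$, for every node $v$ of $X$. Then*
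$$\sigma(X):=\tau(X^+)$$
*contains the profile of every graph obtained by gluing tree covers to $X$ along sets $C(v)$. Moreover, $\sigma$ is monotone under taking subcovers, and $\sigma(X\sqcup U)=\sigma(X)$ for every tree cover $U$.*

In particular, $\sigma(R_H)$ is the set of patterns that occur in tree covers of $H$. We call $H$ an *obstruction* for $\Phi$ if
$$\Phi(\sigma(H))\neq\Phi(\sigma(R_H)).$$

### 4.2 Selective Message Passing

The first $k$ layers run the ID assignment of Egressy et al. Every node within distance $k$ of the ego receives a unique ID of $O(k\log n)$ bits, and every such node other than the ego receives a breadth-first parent. More distant nodes take no further part.

Each node $x$ then maintains a subgraph $K_t(x)$ of $G$, written with IDs, and a set $A_t(x)$ of accepted neighbors. Initially $K_0(x)=\{x\}$, and $A_0(x)$ contains only the parent, if there is one. Round $t+1$ has three steps.

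1. Each neighbor $y$ *offers* the graph $K_t(y)+xy$ to $x$.
2. Two offers are *equivalent* if they contain the same nodes of $K_t(x)$ and some isomorphism between them fixes these nodes. From each class, $x$ accepts the sender with the least ID. These senders are added to $A_t(x)$ to form $A_{t+1}(x)$.
3. $K_{t+1}(x)$ is the union of $K_t(x)$ and the offers of all neighbors in $A_{t+1}(x)$.

Let $h$ be one plus $k$ times the number of patterns.

**Theorem 4.2.** *There are rounds $t_1<\dots<t_{2h^2+1}$, depending only on $k$ and the set of types, with the following property. If $\Phi$ has no obstruction with at most $h$ nodes, then on every input $G$ the majority of the values $\Phi(\tau(K_{t_i}(r)))$ equals $\Phi(\tau(G))$.*

The idea is to follow a bounded subgraph $H$ that has the same profile as $G$. During most time windows, the nodes of $H$ learn nothing new about each other. Their knowledge then defines a frame, and the ego collects exactly the patterns of its tree covers.

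### 4.3 Splits

A *split* of a cover $Y$ consists of two closed sets $Y_1,Y_2$ and *bridges* $P_1,\dots,P_p$. The bridges partition the nodes and links that lie in neither of the induced subgraphs $Y[Y_1]$ and $Y[Y_2]$. We require each $Y[Y_1]\cup Y[Y_2]\cup P_j$ to be a subcover.

Let $J$ be a simple bipartite graph with sides 1 and 2, and assign a set of bridges to each of its edges. The corresponding *unfolding* is the cover consisting of:

- one copy of $Y[Y_1\cap Y_2]$;
- for each vertex on side $i$, a *block*, which extends that copy to a copy of $Y[Y_i]$ using fresh nodes;
- for each edge, a fresh copy of each assigned bridge, attached to the blocks of its ends.

An unfolding is *sparse* if each edge carries at most one bridge. If some edge carries all bridges, the unfolding contains $Y$.

Consider an isomorphism-invariant property of covers of $H$, and call the covers that have it *bad*. The property is *$k$-local* if a cover is bad exactly when it has a bad subcover that is a union of at most $k$ basic tiles.

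**Theorem 4.3.** *Suppose that badness is $k$-local, some cover of $H$ is bad, and no tree cover is bad. Then some bad cover has a split for which no sparse unfolding along a graph of girth greater than $k$ is bad.*

This is the central step. A bad cover may owe its badness to several cycles at once, and unfolding one of them multiplies the others. We use a counting argument in a finite group to find a cover where unfolding at a single place is enough. The lower bound then follows from set disjointness.

**Theorem 4.4.** *If $\Phi$ has an obstruction, then every network that computes $\Phi$ at size $n$ has capacity $\Omega(n^{1/(k+1)})$. This remains true with unique node IDs, a global $b$-bit aggregation in each layer, and shared randomness with error at most $1/3$ on each input.*

### 4.4 Complexity & Runtime

The number of classes of offers is bounded in terms of the sizes of the graphs $K_t(\cdot)$. By induction, $K_t(x)$ and $A_t(x)$ have sizes bounded independently of $G$.

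One round is one layer with min aggregation. A message has a slot for each class and for each previously accepted neighbor. The link writes the sender's ID and offer into the slots that apply, and $\infty$ into the others. States therefore consist of a constant number of IDs, and the updates only compare and copy them.

The constants are very large, since our size bound grows exponentially with each round. We make no claim about practical efficiency or trainability.

## 5 Results

### 5.1 Boolean Rules

**Theorem 5.1.** *In the model of Section 3, exactly one of the following holds for each rule $\Phi$ over patterns with at most $k$ edges.*

1. *$\Phi$ is **tractable**: it is computed at every size $n$ by a deterministic network with $O(1)$ layers and $O(\log n)$-bit states. Only the readout depends on $\Phi$.*
2. *$\Phi$ is **intractable**: computing it requires capacity $\Omega(n^{1/(k+1)})$, even with the additions in Theorem 4.4.*

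*The second case holds if and only if $\Phi$ has an obstruction with at most $h$ nodes. This condition is decidable.*

*Proof.* Combine Theorem 4.2, Section 4.4 and Theorem 4.4. There are finitely many frames with at most $h$ nodes, and $\sigma$ is computable by Proposition 4.1. ∎

Thus a rule that can be computed with capacity $n^{o(1)}$ can already be computed with constant depth and a constant number of IDs per node. Randomness, sums and global aggregation add no further rules in this range.

### 5.2 Lists of Patterns

Regard a pattern as a frame with $C(x)=\{x,r\}$. Then any two node sets containing the root can serve as $Y_1,Y_2$.

**Corollary 5.2.** *Let $\mathcal F$ be a finite list of patterns. The rule "some member of $\mathcal F$ occurs" is intractable if and only if some member has a split whose sparse unfoldings along forests contain no member of $\mathcal F$.*

Appendix A applies this test to two laundering patterns.

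## 6 Conclusion

For Boolean combinations of connected, non-induced patterns at the ego, the capacity of message passing has no intermediate regime. A rule is either handled by one constant-depth network or has polynomial cost, and a finite test decides which.

Future work could determine the exact exponent of an intractable rule and reduce the constants for tractable ones. Induced patterns and comparisons between timestamps or amounts lie outside our result.

## References

- Bar-Yossef, Z.; Jayram, T. S.; Kumar, R.; Sivakumar, D. 2004. An information statistics approach to data stream and communication complexity. *JCSS* 68(4).
- Bilgi, H. Ç.; Atasu, K. 2026. MEGA: Message passing neural networks for multigraphs with edge attributes. *TMLR*.
- Drucker, A.; Kuhn, F.; Oshman, R. 2014. On the power of the congested clique model. *PODC*.
- Egressy, B.; von Niederhäusern, L.; Blanuša, J.; Altman, E.; Wattenhofer, R.; Atasu, K. 2024. Provably powerful graph neural networks for directed multigraphs. *AAAI*.
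- Erdős, P. 1959. Graph theory and probability. *Canadian J. Math.* 11.
- Even, G.; et al. 2017. Three notes on distributed property testing. *DISC*.
- Füredi, Z. 1983. On finite set-systems whose every intersection is a kernel of a star. *Discrete Math.* 47.
- Ganesan, A. 2026. A tight expressivity hierarchy for GNN-based entity resolution in master data management. arXiv:2603.27154.
- Korhonen, J. H.; Rybicki, J. 2017. Deterministic subgraph detection in broadcast CONGEST. arXiv:1705.10195.
- Loukas, A. 2020. What graph neural networks cannot learn: depth vs width. *ICLR*.
- Nerem, R. R.; Black, M.; Vasileiou, A.; Morris, C.; Wang, Y. 2026. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.
- Otto, M. 2012. Highly acyclic groups, hypergraph covers, and the guarded fragment. *JACM* 59(1).
- Sato, R.; Yamada, M.; Kashima, H. 2019. Approximation ratios of graph neural networks for combinatorial problems. *NeurIPS*.
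- Shih, Y.-S.; Tsai, M.-T.; Tsai, Y.-C.; Wu, Y.-S. 2026. Space complexity dichotomies for subgraph finding problems in the streaming model. arXiv:2602.08002.
- Soeteman, A.; Benedikt, M.; Grohe, M.; ten Cate, B. 2026. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882.
- You, J.; Gomes-Selman, J.; Ying, R.; Leskovec, J. 2021. Identity-aware graph neural networks. *AAAI*.

## Appendix A: Motivating Examples

### A.1 Membership in a Scatter-Gather Pattern

A source $s$ pays three intermediaries, each of which pays a sink $z$. Asking whether the ego occupies any position gives a list of three rooted patterns.

Take the one whose root is an intermediary. Split it with $Y_1=\{r,s\}$ and $Y_2=\{r,z\}$, using the other two intermediaries and their links as two bridges. In a sparse unfolding, all edges run from sources to intermediaries or from intermediaries to sinks. A source and a sink have at most two common intermediaries, namely the ego and one bridge. No member of the list occurs, so the task needs capacity $\Omega(n^{1/7})$.

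### A.2 A Round Trip or a Long Chain

Let $P$ consist of a directed cycle of length $g\ge3$ that avoids $r$, together with an edge from $r$ into the cycle. Let $P'$ be a directed path with $\ell>g$ edges starting at $r$.

Any pattern with a cycle of links avoiding $r$, including $P$, is intractable on its own. With $C(x)=\{x,r\}$ it is its own obstruction, because its tree covers have no such cycle.

The list $\{P,P'\}$ is nevertheless tractable. Take a split of either member and put $Z=Y_1\cap Y_2$. Every walk avoiding $Z$ lifts to a sparse unfolding along a tree: whenever it enters a bridge, use a new edge of $J$ leading to a new vertex. Links to $Z$ lift along with it. Lifting the segments between nodes of $Z$ separately shows that $P'$ always lifts. For $P$ there are three cases.

- If the cycle meets $Z$, then $P$ lifts in the same way.
- If the cycle misses $Y_1$ or $Y_2$, then $P$ lifts with $J$ a star.
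- Otherwise, every lap around the cycle reaches a new block. Repeated laps produce $P'$.

Corollary 5.2 now gives tractability.

This rule is not a Boolean combination of individually tractable patterns. Let $G$ consist of $j$ copies of $P-e$ for each cycle edge $e$, all sharing the root. Let $G'$ contain one copy of $P$ in addition. The rule is false on $G$ and true on $G'$. An occurrence of an individually tractable pattern in $G'$ misses some edge $e$ of the cycle. For large $j$, its share of $P$ can be moved to an unused copy of $P-e$. So no fixed finite set of such patterns separates $G$ from $G'$ for all $j$.

## Appendix B: Proofs

In a tree with some distinguished vertices, a *bare path* is a maximal path whose inner vertices are undistinguished and have degree two. If there are $j$ distinguished vertices and they include all leaves, the edges fall into at most $2j$ bare paths.

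### B.1 Proof of Proposition 4.1

Consider a tree cover, a node $u$ labeled $x$, and the labeled graph formed by $C(u)$ and at most $k$ links. There are finitely many such graphs up to isomorphisms that respect $C(u)$. Choose a tree cover for each, and glue them all along $C(u)$. The result is a tree cover $U_x$.

Suppose a pattern occurs after tree covers are glued to $X$. Those glued at the same node $v$ form one tree cover, in which the occurrence uses at most $k$ links. Replacing these links by their copy in $U_{\pi(v)}$, for each $v$, gives an occurrence in $X^+$.

Monotonicity is immediate. Also, $(X\sqcup U)^+$ is obtained by gluing tree covers to $X$, so $\sigma(X\sqcup U)=\sigma(X)$.

For computability, distinguish one tile containing $u$ and one for each chosen link, and keep the subtree they span. Consider a bare path whose joints have label sets $D_1,\dots,D_l$. Its two sides share exactly the nodes with labels in $D_1\cap\dots\cap D_l$. Suppose two inner tiles are copies of the same basic tile, and the joints preceding them have the same intersection. Then we can identify these two tiles and drop everything between them, without changing what the two sides share. This bounds the size of the tree covers that must be enumerated. ∎### B.2 Proof of Theorem 4.2

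If $z\in K_t(x)$, induction on $t$ gives a path $x=x_0,\dots,x_l=z$ with $l\le t$ and $x_{i+1}\in A_t(x_i)$. Accepted neighbors stay accepted, so
$$K_s(z)\subseteq K_{s+t}(x_i)\qquad\text{for all } s\ge t \text{ and all } i. \tag{1}$$
Since parents are accepted, $r\in K_k(x)$ for every participating node $x$.

**Lemma B.1.** *Let $xy$ be a link between participating nodes, let $s\ge k$, let $F\subseteq K_s(y)+xy$, and let $W$ be a node set. There is an embedding of $F$ into $K_{s+|W|+1}(x)$ that fixes all nodes of $F$ lying in $K_s(x)$. Every other node is either fixed or sent outside $W$.*

*Proof.* The sets $V(K_{s'+1}(x))\setminus V(K_{s'}(x))$ for $s\le s'\le s+|W|$ are disjoint, so one of them misses $W$. In that round, $x$ accepts an offer equivalent to the offer of $y$. Restrict the corresponding isomorphism to $F$. ∎

Let $H$ be a rooted subgraph of $G$ on participating nodes, let $t\ge k$, and let $\Lambda\ge2$. Call the window $[t,\Lambda t]$ *stable* if, for every $x\in V(H)$, the set
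$$C(x):=V(K_s(x))\cap V(H)$$
is the same for all $s$ in the window. By (1), these sets then make $H$ a frame.

**Lemma B.2.** *Let $U$ be a tree cover of this frame, let $u\in V(U)$, and let $w$ be an integer. There is a number $\lambda$, depending only on the frame, $U$ and $w$, such that the following holds if $\lambda\le\Lambda$. For every $W\supseteq V(H)$ with $|W|\le w$, the graph $U$ embeds into $K_{\lambda t}(\pi(u))$ by a map that equals $\pi$ on $C(u)$ and sends all other nodes outside $W$.*

*Proof.* We use induction on the number of tiles. Each step below takes at most a bounded multiple of $t$ rounds, so we omit the time indices.

Put $z=\pi(u)$ and root the assembly at a tile $B$ containing $u$. Suppose $B$ is the tile of a link $xy$, with $z\in C(x)$. If $B$ is the tile of a node $x$, omit everything below that involves $y$.

Map $B$ by $\pi$. Each subtree hanging from $B$ is glued along some $C(z_j)$. Embed these subtrees in turn by induction, each time adding the nodes already used to $W$.

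Let $F_y$ consist of $C(y)$ and the images of the subtrees with $z_j\in C(y)$. Let $F_x$ consist of $C(x)$ and the images of the other subtrees. By (1), $F_y\subseteq K(y)$ and $F_x\subseteq K(x)$. These graphs share exactly the nodes in $C(x)\cap C(y)$.

Apply Lemma B.1 to $F_y+xy$, with the set $W\cup V(F_x)$. The node $x$ and the nodes in $C(x)\cap C(y)$ are fixed. The nodes in $C(y)\setminus C(x)$ must move, since by stability they do not lie in $K(x)$. Together with $F_x$, this embeds $U$ into $K(x)$. The copy of $C(x)$ in $B$ is mapped by $\pi$, and all other nodes land outside $W$.

Finally, apply Lemma B.1 with the set $W$ along each link of the path $x_0,\dots,x_l$ from $x$ to $z$. This takes at most $t(w+1)$ rounds. By (1), every $x_i$ knows $C(z)$ from round $2t$ on, so these nodes stay fixed. A node that is outside $W$ stays outside $W$. Each node of $C(x)\setminus C(z)$ must move at some step, since it does not lie in $K(z)$. ∎

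Choose $\Lambda\ge 2$ large enough for Lemma B.2 for every frame $H$ with at most $h$ nodes, the tree covers $U_x$ and $R_H^+$, and $w=|V(H^+)|$. Put $t_i=k\Lambda^i$.

Given $G$, choose one occurrence of each pattern in $\tau(G)$. If the pattern occurs in some $K_s(r)$, choose an occurrence there, with $s$ least. Let $H$ consist of the nodes and links used. Then $|V(H)|\le h$ and $\tau(H)=\tau(G)$.

The relation $y\in K_s(x)$ on $V(H)$ grows with $s$. Hence at most $h^2$ of the $2h^2+1$ windows $[t_{i-1},t_i]$ are unstable. Fix a stable window and its frame.

Using Lemma B.2, embed the graphs $U_x$ one after another, avoiding all nodes used so far. This embeds $H^+$ in $G$, so
$$\sigma(H)=\tau(G).$$

The lemma also embeds $R_H^+$ in $K_{t_i}(r)$. Conversely, suppose a pattern occurs in $K_{t_i}(r)$. Its chosen occurrence lies there too, so all its nodes belong to $C(r)$. The basic tiles of its links then have node set $C(r)$, and gluing them along $C(r)$ gives a tree cover containing the occurrence. Therefore
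$$\sigma(R_H)=\tau(K_{t_i}(r)).$$

Since $H$ is not an obstruction, $\Phi(\tau(K_{t_i}(r)))=\Phi(\tau(G))$. This holds for a majority of the windows. ∎

### B.3 Acyclic Groups

Let $\Gamma$ be a group generated by a set $E$ of distinct elements of order two. For $\alpha\subseteq E$, let $\Gamma_\alpha$ be the subgroup generated by $\alpha$.

A *closed coset walk* is a sequence $(\gamma_i,\alpha_i)_{i\in\mathbb Z_l}$ with $\gamma_{i+1}\in\gamma_i\Gamma_{\alpha_i}$. It is a *coset cycle* if $l\ge2$ and, for all $i$,
$$\gamma_i\Gamma_{\alpha_{i-1}\cap\alpha_i}\ \cap\ \gamma_{i+1}\Gamma_{\alpha_i\cap\alpha_{i+1}}=\emptyset. \tag{2}$$

**Theorem (Otto 2012).** *For every finite set $E$ and every integer $\nu$, there is a finite group with $E$ as such a generating set and with no coset cycle of length at most $\nu$.*

**Lemma B.3.** *In this group, take a closed coset walk of length at most $\nu$ with $\alpha_0=\{g\}$ and $\gamma_1=\gamma_0g$. Then some $i\ne0$ satisfies $g\in\alpha_i$ and $\gamma_0\in\gamma_i\Gamma_{\alpha_i}$.*

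*Proof.* Use induction on the length $l$, which is at least two because $g\neq1$. If $g\in\alpha_1$ or $g\in\alpha_{-1}$, that index works.

Otherwise, choose $i$ for which the intersection in (2) contains an element $\gamma^*$. Since $\gamma_0\ne\gamma_1$, we have $i\neq0$ and $l\ge3$. Delete step $i$ and replace $\gamma_i,\gamma_{i+1}$ by $\gamma^*$. This gives a shorter closed coset walk through the remaining cosets. Step 0 is unchanged, because $\gamma^*=\gamma_1$ if $i=1$, and $\gamma^*=\gamma_0$ if $i=-1$. ∎

### B.4 Proof of Theorem 4.3

**Step 1: A critical joint.** A cover of a cover of $H$ is a cover of $H$, and a tree cover of a cover is a tree cover of $H$. We may therefore replace $H$ by a bad cover and assume that $H$ itself is bad.

List its basic tiles as $B_1,\dots,B_s$, and put $H_j=B_1\cup\dots\cup B_j$. Consider assemblies whose tiles are basic tiles or copies of $H_j$, and whose joints have the form $C(x)$. None is bad for $j=1$, and one is bad for $j=s$. Fix $j$ such that none is bad for $j$ but one is bad for $j+1$.

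A copy of $H_{j+1}$ consists of $H_j$ and $B_{j+1}$ glued along their common nodes, and any joint $C(x)$ in it lies in one of the two. So the tiles for $j$ give a bad assembly once all closed sets are allowed as joints.

Allow the closed sets one at a time, in order of size. Let $S$ be the first that permits a bad assembly. For the rest of the proof, *assembly* refers to the tiles for $j$ and the joints allowed up to and including $S$. Thus:

- every closed subset of $S$ is an allowed joint;
- some assembly is bad;
- every bad assembly has an $S$-joint.

The set $S$ is not of the form $C(x)$. Choose $x\in S$ with $C(x)$ maximal, and put
$$S_1=C(x),\qquad S_2=\bigcup_{y\in S\setminus S_1}C(y).$$
Then $x\notin S_2$, so $S_1$ and $S_2$ are proper closed subsets of $S$ with union $S$. For a copy $m$ of $S$, write $m_1,m_2$ for its copies of $S_1,S_2$.

**Step 2: Marked covers.** A *marked cover* is a cover $Y$ with a family of node sets, called *marks*, satisfying the following condition. The cover embeds in an assembly such that every mark is the copy of $S$ in some tile, and every $S$-joint is a mark. A marked cover with no marks is not bad. Put $d=3k|V(H)|$.

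**Claim 1.** *Every bad marked cover contains a bad marked cover with at most $d$ nodes whose marks are among the original marks.*

*Proof.* Take a bad union of at most $k$ basic tiles. For each of them, distinguish a tile of the assembly containing it, and keep the subtree these tiles span.

If a bare path has several $S$-joints, replace the stretch from the first to the last by a single joint, their intersection. This joint is allowed, and the identifications between the remaining tiles do not change. If it is an $S$-joint, it is one of the old marks.

At most $2k$ $S$-joints remain. Add them to the bad union as its marks. ∎

Fix a mark $m$ of a marked cover $Y$. The *items* are the basic tiles of $Y$ and the marks other than $m$. Join two items if they share a node outside $m$. A *part* is a connected class of items, which we also regard as their union. Each link, and each node outside $m$, belongs to exactly one part. The *foot* of a part is the set of its nodes in $m$.

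**Claim 2.** *For every part $P$, the subcover $P\cup m$ embeds in an assembly in which $m$ and the items of $P$ lie in tiles, and every $S$-joint is a mark belonging to $P$.*

*Proof.* In the assembly for $Y$, choose a tile for each item of $P$. Let $T_P$ be the subtree they span. Each edge of $T_P$ separates two items of $P$ that share a node outside $m$, so its joint contains that node. If it is an $S$-joint, it is therefore a mark belonging to $P$.

Let $B$ be a tile containing $m$, and follow the path from $T_P$ to $B$. If it has no $S$-joint, add the whole path to $T_P$. Otherwise, add it up to the tile just before its first $S$-joint $m'$. If $m'=m$, we are done. If not, glue a copy of $B$ to that tile along $m\cap m'$, which is a proper closed subset of $m$. Every node of $m$ on the $T_P$ side lies in $m'$, so $P\cup m$ embeds as required. ∎

**Step 3: Many interchangeable bad covers.** Fix a bad assembly $Y_0$, and let its marks be its $S$-joints. Let $c$ be the number of its marks times the number of isomorphism types of marked covers with at most $d$ nodes and one distinguished mark. Put
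$$q'=(2k+2)d+1,\qquad q=2cq'+1.$$
Take disjoint sets $E_{a,i}$ of $q$ generators each, for every mark $a$ of $Y_0$ and $i\in\{1,2\}$. Let $\Gamma$ be Otto's group for their union, with $\nu=2d+2$.

For $y\in V(Y_0)$, let $\alpha(y)$ be the union of those $E_{a,i}$ with $y\in a_i$. Take a copy $\gamma\times Y_0$ for each $\gamma\in\Gamma$, called *sheet* $\gamma$. Identify $(\gamma,y)$ with $(\gamma',y)$ whenever $\gamma^{-1}\gamma'\in\Gamma_{\alpha(y)}$.

Since $y'\in C(y)$ implies $\alpha(y)\subseteq\alpha(y')$, the result is a finite cover $\Omega$. Call the sets $\gamma\times a$ its *locations*. Every location and every basic tile of $\Omega$ lies in a sheet.

Let $Q$ be an inclusion-maximal set of locations such that
$$\text{no bad marked cover contained in }\Omega\text{ has all its marks in }Q. \tag{3}$$
Such a set exists because the empty set satisfies (3).

Each sheet is a bad marked cover, so it has a location outside $Q$. By maximality and Claim 1, that location is a mark of a bad marked cover in $\Omega$ that has at most $d$ nodes and all its other marks in $Q$.

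By the pigeonhole principle, we can fix a mark $a$ of $Y_0$, a bad marked cover $Y$ with at most $d$ nodes, a mark $m$ of $Y$, and a set $\Delta\subseteq\Gamma$ with $|\Delta|\ge|\Gamma|/c$, with the following property. For each $\gamma\in\Delta$ there is an embedding
$$\varphi_\gamma:Y\to\Omega$$
that sends $m$ to $\gamma\times a$ and all other marks into $Q$.

An *$i$-star* is a set $\delta E_{a,i}$ with $\delta\in\Gamma$. Its members in $\Delta$ all map $m_i$ in the same way, onto $\delta\times a_i$. Each group element lies in $q$ $i$-stars, counted by their centers $\delta$.

Repeatedly delete from $\Delta$ an element for which, for some $i$, all $i$-stars containing it have fewer than $q'$ members left in $\Delta$. Charge the deletion to these $q$ stars. Each of the $2|\Gamma|$ stars is charged fewer than $q'$ times, so there are at most $2|\Gamma|q'/q<|\Gamma|/c$ deletions. Thus $\Delta$ stays nonempty, and in the end
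$$\text{for } i=1,2,\text{ every }\gamma\in\Delta\text{ lies in an }i\text{-star with at least }q'\text{ members in }\Delta. \tag{4}$$

**Step 4: The split.** Form the parts of $Y$ with respect to $m$. Let $Y_i$ consist of $m_i$ and the nodes of all parts whose foot lies in $m_i$. This set is closed, and $Y_i\cap m=m_i$. The links of $Y[Y_i]$ are exactly the links of these parts.

Each remaining part gives a bridge, consisting of its links and its nodes outside $m$. This defines a split of $Y$.

**Claim 3.** *If $\gamma\ne\gamma'$ lie in $\Delta$ and in a common $i$-star, then $\varphi_\gamma(V(Y)\setminus Y_i)$ and $\varphi_{\gamma'}(V(Y)\setminus Y_i)$ are disjoint.*

*Proof.* Write $\gamma=\delta g$ and $\gamma'=\delta g'$ with distinct $g,g'\in E_{a,i}$.

A node outside $Y_i$ lies in $m\setminus m_i$, or in a part whose foot meets $m\setminus m_i$. It can thus be reached from $m\setminus m_i$ by a sequence of at most $d$ nodes outside $m_i$, in which consecutive nodes lie in a common item.

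Suppose the two images meet. Joining the images of two such sequences gives nodes $z_1,\dots,z_l$ of $\Omega$, with $l\le2d$. None lies in $\delta\times a_i$, because both embeddings are injective. The first lies in sheet $\gamma$, the last lies in sheet $\gamma'$, and consecutive nodes lie in a common sheet.

If $z_j$ is a copy of $y_j\in V(Y_0)$, then the sheets containing it form a coset of $\Gamma_{\alpha(y_j)}$. We obtain a closed coset walk of length at most $2d+2$. It goes from $\delta$ to $\gamma$ by $\{g\}$, then through these cosets to $\gamma'$, and back to $\delta$ by $\{g'\}$.

Since $g\neq g'$, Lemma B.3 gives an index $j$ such that $g\in\alpha(y_j)$ and $z_j$ lies in sheet $\delta$. Then $y_j\in a_i$, so $z_j\in\delta\times a_i$. This is a contradiction. ∎

**Step 5: Sparse unfoldings are not bad.** Suppose a sparse unfolding along a graph of girth greater than $k$ is bad. Each of its basic tiles lies over one vertex or one edge of that graph. By locality, it remains bad when restricted to a subgraph with at most $k$ edges and $2k$ vertices. This subgraph is a forest.

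Add one vertex on each side, and add edges without bridges to connect the forest. We obtain a bad sparse unfolding $I$ along a tree $J$ with at most $2k+2$ vertices. Mark in $I$ all copies of marks that belong to parts. We show that this contradicts (3).

*First, $I$ is a marked cover.* Claim 2 gives an assembly for each copy of a part. Call its chosen tile containing $m$ the *handle*. Take one tile containing $S$ for each vertex of $J$, and another as the handle of each edge without a bridge. Glue as follows.

- Glue the tile of a vertex on side $i$ along $S_i$ to the handles of its incident edges.
- Glue it along $S_i$ to the handles of the parts in its block whose foot is not contained in $m_1\cap m_2$.
- Glue the handles of the parts with foot in $m_1\cap m_2$ to one vertex tile, along $S_1\cap S_2$.

The result is an assembly containing $I$. None of the added joints is an $S$-joint, so all its $S$-joints are marks of $I$.

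*Second, $I$ embeds in $\Omega$ with all marks in $Q$.* Embed one block using any $\varphi_\gamma$ with $\gamma\in\Delta$. Then add the other vertices of $J$ one at a time, each adjacent to an earlier vertex.

Suppose the earlier vertex is on side $i$ and its block was placed using $\varphi_\gamma$. By (4), $\gamma$ lies in an $i$-star with at least $q'$ members in $\Delta$. All their embeddings agree with the current map on this block's copy of $m_i$. Fewer than $q'$ nodes have been used. By Claim 3, some member $\gamma'$ therefore maps $V(Y)\setminus Y_i$ to unused nodes.

Use $\varphi_{\gamma'}$ for the new nodes of the new block and for the bridge, if there is one. The parts being added meet the earlier nodes only in this copy of $m_i$. So the extended map is an embedding of covers, and the new marks land in $Q$.

The image of $I$ is a bad marked cover with all its marks in $Q$, contrary to (3). ∎

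### B.5 Proof of Theorem 4.4

We use two known results.

- For fixed $k$, there are $N$-vertex bipartite graphs with girth greater than $k$ and $\Theta(N^{1+1/k})$ edges. This follows from the deletion method of Erdős (1959), after passing to a bipartite subgraph.
- Suppose $p\ge2$ players hold subsets of an $M$-element set. The subsets are either pairwise disjoint, or share one element and are otherwise disjoint. For fixed $p$, deciding which with error at most $1/3$ requires $\Omega(M)$ bits on a shared blackboard (Bar-Yossef et al. 2004).

**The hard instances.** Let $H$ be an obstruction. There are finitely many profiles, and covers can be combined by $\sqcup$. So the profiles $\sigma(X)$ of covers have a greatest element $\sigma^*$.

The value $\Phi(\sigma(X))$ is not the same for all covers, since it differs on $H$ and $R_H$. Choose $X$ with $\Phi(\sigma(X))\neq\Phi(\sigma^*)$ such that $\sigma(X)$ is inclusion-maximal. Call a cover $Y$ *bad* if $\sigma(X\sqcup Y)\ne\sigma(X)$. By the choice of $X$,
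$$Y\text{ is bad}\iff\Phi(\sigma(X\sqcup Y))\ne\Phi(\sigma(X)). \tag{5}$$

A cover attaining $\sigma^*$ is bad. No tree cover is bad, by Proposition 4.1.

Badness is also $k$-local. It passes from a subcover to the whole cover. Conversely, consider an occurrence of a new pattern in $(X\sqcup Y)^+$. Each of its links outside $X^+$ lies in $Y$ or in the tree cover attached at a node of $Y$. Keep the basic tile of that link or node. These at most $k$ tiles form a bad subcover.

Theorem 4.3 gives a bad cover $Y$ with a split. It has $p\ge2$ bridges, since otherwise $Y$ would itself be a sparse unfolding along one edge.

Take $J$ with $N$ vertices, girth greater than $k$, and $M=\Theta(N^{1+1/k})$ edges. Player $j$ holds a subset of the edges of $J$ and places bridge $P_j$ on each of them. Let $I$ be the resulting unfolding, and put $G=(X\sqcup I)^+$.

If the subsets are pairwise disjoint, then $I$ is sparse and hence not bad. If they share an edge, then $I$ contains $Y$ and is bad. By (5), the value $\Phi(\tau(G))$ solves the disjointness instance. The graph $G$ has $O(M)$ nodes, so we can take $M=\Theta(n)$ with $G$ having at most $n$ nodes.

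**Ownership.** Call the nodes of $X$, of the blocks, and of the tree covers attached at these nodes *public*. There are $O(N)$ of them, and they include the ego. Every other node belongs to the player whose bridge it lies in or is attached to.

The same assignment makes each link public or gives it one owner, with one possible exception. A tree cover attached at a private node may contribute a link $yy'$ between two public nodes. Follow the tree from that link's basic tile to the attachment. The first joint, which may be the attachment itself, is a set $C(z)$ containing both $y$ and $y'$, with $z\in C(y)\cup C(y')$. Hence $y'\in C(y)$ or $y\in C(y')$. There are $O(N)$ such public pairs. The players announce which of these links they contribute, and the links become public.

**Simulation.** At each public node, number the neighbors along public links first, then those along links of player 1, and so on. The players announce their numbers of in-neighbors and out-neighbors at these nodes, using $O(N\log n)$ bits. Each player then knows all port numbers on their links. Unique IDs for all possible nodes can be fixed in advance.

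Everyone simulates the public nodes and links, and each player simulates their own. In each layer, each player announces the aggregate of their messages to each public node, and their contribution to the global aggregate. This takes $O(Nb)$ bits, and determines the next public states.

The protocol uses $O(N(Lb+\log n))$ bits and has the error probability of the network. Therefore
$$Lb+\log n=\Omega(M/N)=\Omega\big(n^{1/(k+1)}\big),$$
which proves the theorem. ∎

### B.6 Proof of Corollary 5.2

Suppose such a split exists. An occurrence with at most $k$ edges, in an unfolding along a graph of girth greater than $k$, lies over a forest. So sparse unfoldings along these graphs contain no member of $\mathcal F$. An unfolding with an edge carrying all bridges does contain one. The reduction of Appendix B.5, with $G=I$, shows that the rule is intractable.

Conversely, suppose the rule is intractable. By Theorem 5.1 it has an obstruction $H$. Since the rule is monotone, $H^+$ contains a member of $\mathcal F$ and no tree cover of $H$ does.

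Apply Theorem 4.3, calling a cover bad if it contains a member of $\mathcal F$. We obtain a split of a cover $Y$ that contains an occurrence of some $P\in\mathcal F$. Restrict $Y_1$, $Y_2$ and the bridges to this occurrence. This gives a split of $P$. Each of its sparse unfoldings along a forest is contained in the corresponding unfolding of $Y$, and so contains no member of $\mathcal F$. ∎
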